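# Optimality of Uniform Scanning among Insensitive Anonymous Rules for Multi-Channel Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers an access point with $m$ channels, where a user may scan at most $s$ channels per access attempt and keeps no memory between attempts. When the scanned subset is uniformly random, Neely obtained exact formulas for persistent and non-persistent users. We show that no better scanning rule keeps these formulas, even if it is adaptive and non-uniform. Specifically, suppose that all users follow the same rule, which senses only whether channels are busy. Suppose also that in every population of persistent users, success probabilities are unchanged when one user is sped up or slowed down. Then Neely's formulas hold with some success function, and no user does better than under uniform scanning. This is true for all $m$, $s$, and traffic parameters, and reversibility is not assumed. We also treat reversible rules that distinguish between users. For non-persistent traffic, these cannot reduce load-weighted blocking. For mixed traffic below capacity they can, and a water-filling level gives the best base for the exponential decay of lost load in $s$, provided that non-persistent traffic is a fixed share of the load and is large compared to $s$.

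## I. Introduction

Consider $m$ identical channels, each able to carry one file. A user with a file may scan $s$ of them, where $1\le s\le m$, and can transmit only on a channel that it has found idle. In the model of Neely [1], the scanned subset is uniformly random. An attempt made while $b$ channels are busy then succeeds with probability

$$\theta_s(b)=1-\binom bs\Big/\binom ms. \tag{1}$$

There are two kinds of users.

- *Non-persistent users* of class $i\in\{1,\dots,k\}$ arrive as a Poisson process of rate $\lambda_i$ and make one attempt. They transmit for an exponential time of rate $\mu_i$. Their loads are $\rho_i=\lambda_i/\mu_i$, and $\rho=\sum_i\rho_i$.
- *Persistent user* $j\in\{1,\dots,n\}$ is idle, waiting, or transmitting ($I_j$, $W_j$, $T_j$). It moves from idle to waiting at rate $\alpha_j$ and back at rate $\beta_j$. While waiting, it makes attempts at rate $u_j$. A transmission ends at rate $v_j$ and returns the user to waiting. Its load is $w_j=\alpha_ju_j/((\alpha_j+\beta_j)v_j)$.

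The formulas of [1] show that success probabilities depend on these rates only through the loads. For example, the owner of a coffee shop need not know whether a customer sends many short files or a few long ones.

Uniform scanning is only one way to spend $s$ scans. A user could favor some channels, choose each scan according to the earlier ones, or pass over an idle channel. Such rules can lower blocking, as Section V shows. The goal of this paper is to decide whether they can do so while retaining the structure found in [1].

First, we treat non-persistent users under any rule whose Markov chain is reversible. Different classes may use different rules. Theorem 1 shows that uniform scanning has the least load-weighted blocking probability.

Next, we give the main result, Theorem 2. It concerns *anonymous* rules, which are shared by all users and see only whether a channel is busy. Reversibility is replaced by an observable property called *insensitivity*: in any population of persistent users, changing the speed of one user changes nobody's success probability. This property forces the formulas of [1] to hold with some function $\theta$ in place of $\theta_s$, and it forces $\theta\le\theta_s$. Hence uniform scanning is best for every user at once. Persistent users supply the proof. A very slow one reveals the product form, and one that retries very quickly reveals the bound.

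Finally, we let persistent users have individual rules, subject to reversibility. Reserving channels for heavy users now helps. For mixed traffic below capacity, Theorem 3 gives a lower bound on lost load and, when $s\le\rho/2$, a construction with the same exponential base.

### A. Related work

For Poisson traffic, uniform scanning is Erlang's *ideal grading* [2]. Despite the name, ordered hunting is known to lose less traffic in some cases (see [3] for the classical theory of gradings). Theorems 1 and 2 identify classes in which the ideal grading is exactly optimal. The analysis in [1] permits an arbitrary success function, but does not ask which ones $s$ scans can realize.

The closest optimization results are those of Bonald, Jonckheere, and Proutière [4], who characterize insensitive load balancing policies and find optimal ones in special cases (see also [5]). Their dispatcher sees the whole state. To our knowledge, the optimum under a scan budget was not known.

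It is classical that insensitivity of the *entire* occupancy distribution is equivalent to partial balance [6], [7, Theorem 2]. We borrow from that argument the device of rescaling the rates of one source. Our hypothesis involves only one number per user, and it does not imply balance at the level of channels.

Similar questions arise in hashing. Yao [8] proved that uniform probing has asymptotically optimal average retrieval cost among schemes that take the first free slot. Multilevel schemes improve on it under other criteria [9], [10]. Kanizo, Hay, and Keslassy [11] bound the overflow of tables with deletions in terms of the average number of memory accesses. These works impose no insensitivity constraint.

Finally, our lower bounds limit how steeply blocking can grow with load. This resembles the fact that a Hill coefficient in equilibrium is at most the number of binding sites, a bound that fails without detailed balance [12].

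## II. Non-persistent users

### A. Markov chain model

Each non-persistent class is a *type*. In later sections, each persistent user is a further type. A *configuration* $x$ lists the busy channels and the type of the file on each. Write $c\in x$ if channel $c$ is busy, and let $B=|x|$ be the number of busy channels. Let $x-c$ be the result of removing the file on $c$, and let $x+(c,a)$ be the result of placing a file of type $a$ on an idle channel $c$.

A *scanning rule* gives each type a probability distribution over decision trees. Every attempt is instantaneous and uses an independently drawn tree. The tree scans at most $s$ channels, each chosen according to the earlier observations. A scan may also reveal the type that occupies a busy channel. The tree then either takes a channel that it found idle or gives up. Files never change channels.

Let $p_a(x,c)$ be the probability that an attempt of type $a$ takes channel $c$ in configuration $x$. Let $h_a(x)$ be the probability that it gives up. For a persistent user $j$ that is already transmitting in $x$, set $p_j(x,c)=h_j(x)=0$.

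The configuration, together with the activity states of any persistent users, is a finite continuous time Markov chain (CTMC). The state with no files and all users idle is reachable from every state. Thus there is a unique steady state distribution $\pi$. The chain is *reversible* if $\pi$ satisfies detailed balance.

### B. Basic tools

The scan budget enters our lower bounds only through the next lemma. It is a form of the standard fact that the sensitivity of a Boolean function is at most its decision tree depth.

**Lemma 1.** If $0\le r_c\le r$ for all $c\in x$, then

$$\sum_{c\in x}r_c\,[h_a(x)-h_a(x-c)]\le r\,s\,h_a(x).$$

In particular, $\sum_{c\in x}h_a(x-c)\ge(|x|-s)\,h_a(x)$.

*Proof.* The claim is trivial if $h_a(x)=0$. Otherwise, by linearity, it suffices to consider a single tree. If the tree succeeds on $x$, no term on the left is positive. If it gives up on $x$, then it also gives up on $x-c$ for every $c$ that it did not scan, so at most $s$ terms are nonzero. ∎

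A *success function* is a map $\theta:\{0,\dots,m\}\to[0,1]$ with $\theta(m)=0$. Put $\Theta_b=\prod_{r=0}^{b-1}\theta(r)$, and define

$$F(z)=e^{\rho z}\prod_{j=1}^n(1+w_jz)=\sum_{b\ge0}f_bz^b,\qquad \Psi_\theta(F)=\frac{\sum_{b=0}^m\Theta_{b+1}f_b}{\sum_{b=0}^m\Theta_bf_b}.$$

Under uniform scanning, [1, Theorems 1 and 2] give $P[B=b]\propto\Theta_bf_b$ with $\theta=\theta_s$. Non-persistent users then succeed with probability $\Psi_{\theta_s}(F)$.

**Lemma 2.** If a success function satisfies $\theta\le\theta_s$, then $\Psi_\theta(F)\le\Psi_{\theta_s}(F)$. When $\rho>0$, equality requires $\theta=\theta_s$.

*Proof.* Suppose $\rho>0$, and set $f_b=0$ for $b<0$. The sequence $(f_b)_{b\ge0}$ is positive and strictly log-concave. Indeed, this holds for $\rho^b/b!$, and it is preserved by the map $\tilde f_b=f_b+wf_{b-1}$ because

$$\tilde f_b^2-\tilde f_{b-1}\tilde f_{b+1}=(f_b^2-f_{b-1}f_{b+1})+w(f_{b-1}f_b-f_{b-2}f_{b+1})+w^2(f_{b-1}^2-f_{b-2}f_b).$$

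Hence $f_{b-1}/f_b$ is strictly increasing. Since $\Theta_{m+1}=0$, the value $\Psi_\theta(F)$ is the mean of this function under the distribution proportional to $\Theta_bf_b$ on $\{0,\dots,m\}$.

The likelihood ratio of this distribution to the one for $\theta_s$ is proportional to $\prod_{r<b}\theta(r)/\theta_s(r)$. It is nonincreasing in $b$, and is constant only if $\theta=\theta_s$. Chebyshev's sum inequality gives both claims. The inequality for $\rho=0$ follows by continuity. ∎

### C. Steady state analysis for reversible rules

The idea of the next theorem is to work downward from the fullest reachable states, where blocking is certain. A departure helps a blocked user only if it frees one of the $s$ scanned channels. Reversibility relates the state after a departure to a typical state with one fewer file.

**Theorem 1.** Suppose all users are non-persistent and the scanning rule gives a reversible CTMC. Then there is a success function $\theta\le\theta_s$ with $P[B=b]\propto\Theta_b\rho^b/b!$. The success probability, averaged over classes with weights $\rho_i/\rho$, equals $\Psi_\theta(e^{\rho z})$ and is at most its value under uniform scanning.

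*Proof.* Let $\bar h=\sum_i(\rho_i/\rho)h_i$. Detailed balance gives $\pi(x+(c,i))=\rho_i\pi(x)p_i(x,c)$. Hence, for every function $g$,

$$\sum_{|y|=b+1}\pi(y)\sum_{c\in y}g(y-c)=\rho\sum_{|x|=b}\pi(x)\,(1-\bar h(x))\,g(x). \tag{2}$$

Let $P_b=P[B=b]$, and let $b^*$ be the largest $b$ with $P_b>0$. Since files depart, $P_b>0$ for all $b\le b^*$. For these $b$, put $\eta_b=E[\bar h\mid B=b]$.

Taking $g=1$ in (2) gives

$$(b+1)P_{b+1}=\rho P_b(1-\eta_b). \tag{3}$$

In particular, $\eta_{b^*}=1$. For $b<b^*$, take $g=\bar h$. Lemma 1, Jensen's inequality, and (3) give

$$(b+1-s)P_{b+1}\eta_{b+1}\le\rho P_b\,E[\bar h(1-\bar h)\mid B=b]\le\rho P_b\,\eta_b(1-\eta_b)=(b+1)P_{b+1}\eta_b.$$

Thus

$$\eta_{b^*}=1,\qquad \eta_b\ge\Big(1-\frac s{b+1}\Big)\eta_{b+1}\quad(0\le b<b^*). \tag{4}$$

Iterating (4) shows that, for $s\le b\le b^*$,

$$\eta_b\ge\prod_{r=b+1}^{b^*}\frac{r-s}{r}=\binom bs\Big/\binom{b^*}s\ge\binom bs\Big/\binom ms. \tag{5}$$

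Define $\theta(b)=1-\eta_b$ for $b\le b^*$, and $\theta(b)=0$ otherwise. Then $\theta\le\theta_s$ by (5), and (3) gives the distribution of $B$. Poisson arrivals see time averages, so the weighted success probability is $1-E[\bar h]=\Psi_\theta(e^{\rho z})$. Lemma 2 completes the proof. ∎

Write $y_+=\max[y,0]$. Since $1-\theta_s(b)\ge((b-s)_+/m)^s$, Jensen's inequality gives

$$E[1-\theta_s(B)]\ge\big((E[B]-s)_+/m\big)^s. \tag{6}$$

So the weighted blocking probability $\epsilon$ in Theorem 1 satisfies $\epsilon\ge((\rho(1-\epsilon)-s)_+/m)^s$.

## III. Persistent and non-persistent users

### A. Insensitive rules

As in [1], the throughput of persistent user $j$ is $\gamma_j=v_jP[T_j]$, and its success ratio is $\phi_j=\gamma_j/(u_jP[W_j])$. The cut equation $\alpha_jP[I_j]=\beta_jP[W_j]$ holds under every rule. It gives

$$P[T_j]=\frac{w_j\phi_j}{1+w_j\phi_j}. \tag{7}$$

A rule is *anonymous* if all users draw from the same distribution of trees, and the trees use only the busy or idle status of channels. Such a rule can be applied to any population. Write $p(x,c)$ and $h(x)$ for the probabilities that an attempt takes channel $c$ and that it gives up. All non-persistent classes then have the same success probability $\phi_0=1-E[h]$.

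An anonymous rule is *insensitive* if the following holds for every system consisting of finitely many persistent users with positive rates: multiplying the four rates of any one user by the same positive constant leaves all of $\phi_1,\dots,\phi_n$ unchanged.

Let $F_j(z)=F(z)/(1+w_jz)$. Summing the product form of [1, Theorem 2] and using (7) shows that uniform scanning satisfies

$$\phi_0=\Psi_\theta(F),\qquad\phi_j=\Psi_\theta(F_j)\quad\forall j\in\{1,\dots,n\} \tag{8}$$

with $\theta=\theta_s$. Any rule that satisfies (8) with a fixed $\theta$ is insensitive, because rescaling a user does not change its load.

An insensitive rule need not be reversible. For example, split the channels into groups of size $s\ge2$, pick a random group, and take its first idle channel. The process that records only the group of each file has a product form, so the rule is insensitive. However, a file can leave the second channel of a group while the first is idle, and that transition cannot be reversed.

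**Theorem 2.** For every insensitive anonymous rule with at most $s$ scans, there is a success function $\theta$, depending only on the rule, such that:

a) The formulas (8) hold in every system of persistent and non-persistent users.

b) $\theta(b)\le\theta_s(b)$ for all $b\in\{0,\dots,m\}$.

c) The success probability and throughput of every class and every persistent user are at most their values under uniform scanning. If equality holds for one of them in a system with $\rho>0$, then $\theta=\theta_s$.

The rest of this section proves the theorem. Fix an insensitive anonymous rule. We use the elementary fact that when the rates of a finite CTMC converge, every limit point of its steady state distributions is stationary for the limiting rates.

### B. Steady state formulas from a slow user

For a finite list $\mathcal U$ of persistent users, let $\psi(\mathcal U)=1-E[h]$ in the system that contains only these users. This is the success probability seen by an outside observer.

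**Lemma 3.** Add a persistent user $j$ to $\mathcal U$. Then:

a) $\phi_j=\psi(\mathcal U)$.

b) For each $j'\in\mathcal U$,

$$1-P[T_{j'}]=\frac{A+w_jC}{1+w_j\psi(\mathcal U)},$$

where $A$ is the value of $1-P[T_{j'}]$ without user $j$, and $C$ does not depend on the rates of user $j$.

Part (a) is a version of the arrival theorem [13], derived here from insensitivity alone.

*Proof.* Multiply the rates of user $j$ by $\delta>0$. By insensitivity and (7), no transmission probability depends on $\delta$.

Let $\xi\in\{I,W,1,\dots,m\}$ be the state of user $j$, where a number denotes the channel it holds. At $\delta=0$ the value of $\xi$ is frozen, and the other users have a unique steady state distribution $\pi_\xi$. Both $\pi_I$ and $\pi_W$ equal the distribution of $\mathcal U$ alone. Thus any limit point as $\delta\to0$ is a mixture of the $\pi_\xi$ with some weights $\nu(\xi)$.

For every $\delta>0$, the cut equations for $\{\xi=I\}$ and $\{\xi=c\}$ are

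$$\alpha_jP[\xi=I]=\beta_jP[\xi=W],\qquad v_jP[\xi=c]=u_jE[1_{\{\xi=W\}}\,p(x,c)].$$

Let $\bar p_c$ be the mean of $p(x,c)$ under $\pi_W$, so that $\sum_c\bar p_c=\psi(\mathcal U)$. Passing to the limit and normalizing gives

$$\nu(I)+\nu(W)=\frac1{1+w_j\psi(\mathcal U)},\qquad\nu(c)=\frac{w_j\bar p_c}{1+w_j\psi(\mathcal U)}.$$

Summing over $c$ and comparing with (7) proves (a). Part (b) holds with $C=\sum_c\bar p_c\,(1-\pi_c[T_{j'}])$. ∎

For a list of loads $\mathbf w=(w_1,\dots,w_n)$, let $f_b(\mathbf w)$ be the coefficient of $z^b$ in $\prod_j(1+w_jz)$.

**Lemma 4.** There are real numbers $\Theta_0=1,\Theta_1,\Theta_2,\dots$ such that, for every list $\mathcal U$ of $n$ users with loads $\mathbf w$,

$$\psi(\mathcal U)=\frac{\sum_{b=0}^n\Theta_{b+1}f_b(\mathbf w)}{\sum_{b=0}^n\Theta_bf_b(\mathbf w)}, \tag{9}$$

and the denominator is positive.

*Proof.* Add two users $j$ and $j'$, with loads $y$ and $y'$, to $\mathcal U$. Lemma 3(a) and (7) give $1-P[T_{j'}]=1/(1+y'\psi(\mathcal U+j))$. Compare this with Lemma 3(b), applied to the list $\mathcal U+j'$. We obtain

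$$R:=\frac{1+y\,\psi(\mathcal U+j')}{1+y'\,\psi(\mathcal U+j)}=\frac1{1+y'\psi(\mathcal U)}+yC, \tag{10}$$

where $C$ does not depend on user $j$.

It follows that $\psi(\mathcal U+j)$ depends on user $j$ only through $y$, and that it tends to $\psi(\mathcal U)$ as $y\to0$. Since the rule is anonymous, $\psi$ is therefore a symmetric function of the loads. Write it as $\psi(\mathbf w)$.

Fix user $j'$. By (10), $R$ is affine in $y$. So is

$$R\,\psi(\mathbf w,y)=\frac{1+y\,\psi(\mathbf w,y')-R}{y'}.$$

As $y'\to0$, we have $R\to1+y\psi(\mathbf w)$. A pointwise limit of affine functions is affine. Hence, for some number $G(\mathbf w)$,

$$(1+y\psi(\mathbf w))\,\psi(\mathbf w,y)=\psi(\mathbf w)+y\,G(\mathbf w), \tag{11}$$

where the constant term is found by letting $y\to0$.

Define a positive function $Z$ recursively by $Z(\emptyset)=1$ and $Z(\mathbf w,y)=Z(\mathbf w)(1+y\psi(\mathbf w))$. By (11),

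$$Z(\mathbf w,y,y')=Z(\mathbf w)\,[\,1+(y+y')\psi(\mathbf w)+yy'G(\mathbf w)\,].$$

Thus $Z$ is symmetric in its last two arguments. By induction it is also symmetric in all arguments but the last, so it is fully symmetric. It is affine in its last argument, and hence in each argument.

Therefore $Z(\mathbf w)=\sum_{b=0}^n\Theta_bf_b(\mathbf w)$ for some coefficients $\Theta_b$. These do not depend on $n$, since $Z(\mathbf w,y)\to Z(\mathbf w)$ as $y\to0$. Finally, the coefficient of $y$ in $Z(\mathbf w,y)$ equals both $Z(\mathbf w)\psi(\mathbf w)$ and $\sum_b\Theta_{b+1}f_b(\mathbf w)$. ∎

**Lemma 5.** There is a $b^*\le m$ such that $\Theta_b>0$ for $b\le b^*$ and $\Theta_b=0$ for $b>b^*$. Setting $\theta(b)=\Theta_{b+1}/\Theta_b$ for $b\le b^*$, and $\theta(b)=0$ otherwise, defines a success function.

*Proof.* Suppose $\Theta_0,\dots,\Theta_n$ are positive, and take $n$ users with a common load $w\to\infty$. By (9), $\psi\to\Theta_{n+1}/\Theta_n$, so this ratio lies in $[0,1]$. If $n\ge1$, Lemma 3(a) also gives $\phi_j\to\Theta_n/\Theta_{n-1}>0$. Then $P[T_j]\to1$ for every $j$ by (7), and so $n\le m$.

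Let $b^*$ be the largest such $n$. Then $\Theta_{b^*+1}=0$. Suppose $\Theta_{n+1}\ne0$ for some $n>b^*$, and take the least such $n$. For $n$ users of load $w$, the numerator of (9) has degree $n$ in $w$, while the denominator has degree $b^*$. This contradicts $0\le\psi\le1$. ∎

### C. Bounding the success function by fast retries

Without reversibility, identity (2) is unavailable. Instead, we use users that retry almost immediately after each transmission. Such a user faces the configuration left by its own departure, so its waiting time measures the blocking probability of that configuration.

**Lemma 6.** For $1\le n\le b^*$,

$$1-\theta(n-1)\ge\Big(1-\frac sn\Big)(1-\theta(n)).$$

*Proof.* Take $n$ users with $\alpha_j=\beta_j=v_j=1$ and $u_j=u$. By symmetry they have a common success ratio $\phi$. Let $Y$ be the event that all of them are transmitting. The proof of Lemma 5 shows that, as $u\to\infty$,

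$$P[Y]\to1,\qquad\phi\to\theta(n-1)>0,\qquad E[h\mid Y]\to1-\theta(n). \tag{12}$$

Consider a state in which user $j$ waits and all other users transmit, with configuration $x'$. Its total exit rate is $u(1-h(x'))+n$. It is entered at rate 1 from each state with configuration $x'+(c,j)$. By global balance, its probability is at least

$$\frac{\sum_{c\notin x'}\pi(x'+(c,j))}{u(1-h(x'))+n}.$$

On the event $Y$, let $c_j$ be the channel of user $j$. Summing over $x'$ gives

$$\frac1\phi\ge\frac{P[T_j]}{\phi}=uP[W_j]\ge P[Y]\;E\left[\frac1{1+n/u-h(x-c_j)}\;\middle|\;Y\right].$$

Average over $j$ and apply Jensen's inequality, followed by Lemma 1. This gives

$$\phi\,P[Y]\le1+\frac nu-E\Big[\frac1n\sum_{c\in x}h(x-c)\;\Big|\;Y\Big]\le1+\frac nu-\Big(1-\frac sn\Big)E[h\mid Y].$$

Let $u\to\infty$ and use (12). ∎

### D. Performance for all users

*Proof of Theorem 2.* When all users are persistent, Lemmas 3–5 give (8), with $\phi_0$ read as $1-E[h]$.

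To include non-persistent users, replace each class $i$ by $M\ge m$ persistent users with rates $(\alpha,\beta,u,v)=(1,\delta,\lambda_i/M,\mu_i)$. First let $\delta\to0$. The limiting chain has a unique steady state distribution, in which these users are never idle.

Now forget identities within each group of $M$ users. The result is the desired chain, except that class $i$ makes attempts at rate $\lambda_i(1-N_i/M)$ when it has $N_i$ files in service. Let $M\to\infty$. The state space is fixed and the rates converge, so $E[h]$ and each $P[T_j]$ converge to their values in the desired system. Also, $\prod_i(1+\rho_iz/M)^M\to e^{\rho z}$ coefficientwise. Together with (7), this proves (a).

By Lemmas 5 and 6, the numbers $\eta_b=1-\theta(b)$ satisfy (4). Hence they satisfy (5), which proves (b).

Part (c) follows from Lemma 2, applied to $F$ and to each $F_j$. The throughputs $\lambda_i\phi_0$ and $v_jP[T_j]$ are strictly increasing in the corresponding success probabilities. ∎

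## IV. Persistent users with individual rules

Now allow every type its own rule. Define $q_i=w_i=\rho_i$ for a class $i$, and $q_j=w_j/(1+w_j)$ for a persistent user $j$. Throughout this section, $i$ ranges over classes, $j$ over persistent users, and $a$ over all types.

If no attempt ever failed, the mean number of busy channels would be $Q=\sum_aq_a$. The *lost load* is $L=Q-E[B]$.

Assume $\rho>0$ and $Q<m$. Define the *water level* $\ell\in(0,1)$ as the unique solution of

$$\frac\rho\ell+\sum_{j=1}^n\min\Big[1,\frac{q_j}\ell\Big]=m. \tag{13}$$

Then $\ell\le Q/m$, with strict inequality exactly when some $q_j$ exceeds $Q/m$.

**Theorem 3.** Assume $\rho>0$ and $Q<m$.

a) Every rule with at most $s$ scans and a reversible CTMC satisfies

$$\frac LQ\ge\left(\frac{\rho}{e\,(s+2)\,Q}\right)^2\ell^{\,s}.$$

b) If $s\le\rho/2$, some such rule satisfies $L/Q\le e^{s^2/\rho}\,\ell^{\,s}$.

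In particular, if $s\to\infty$, $s/\rho\to0$, and $\rho/Q$ stays bounded away from zero, the least value of $(L/Q)^{1/s}$ over reversible rules is $(1+o(1))\,\ell$.

### A. The lower bound

The proof raises the loads until they exceed capacity, and bounds how quickly the loss can grow along the way.

*Proof of (a).* **Step 1: Changing the loads.** Let $\pi$ now denote the distribution of the configuration alone, and let $N_a(x)$ count the files of type $a$. By detailed balance, given $x$, a user $j$ that is not transmitting is waiting with probability $\alpha_j/(\alpha_j+\beta_j)$. Summing the remaining detailed balance equations over activity states gives

$$\pi(x+(c,a))=w_a\,\pi(x)\,p_a(x,c). \tag{14}$$

Put $t=(1+2/s)/\ell$, and define

$$d_i=(t-1)q_i,\qquad d_j=\min[1,tq_j]-q_j.$$

For $\tau\in[0,1)$, let $q_a(\tau)=q_a+\tau d_a$. The corresponding loads are $w_i(\tau)=q_i(\tau)$ and $w_j(\tau)=q_j(\tau)/(1-q_j(\tau))$. Let $E_\tau$ denote expectation under

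$$\pi_\tau(x)\propto\pi(x)\prod_a\big(w_a(\tau)/w_a\big)^{N_a(x)}.$$

This distribution satisfies (14) with the loads $w_a(\tau)$.

The sum $\sum_cp_a(x,c)$ equals $1-h_i(x)$ for a class and $1-N_j(x)-h_j(x)$ for a persistent user. Summing (14) over $x$ and $c$ therefore gives $E_\tau[N_a]=q_a(\tau)(1-E_\tau[h_a])$ in both cases. Hence

$$L(\tau):=\sum_aq_a(\tau)-E_\tau[B]=\sum_aq_a(\tau)\,E_\tau[h_a], \tag{15}$$

and $L(0)=L$.

**Step 2: A differential inequality.** Define

$$r_a=\frac{d_a}{q_a(\tau)},\qquad\kappa_a=r_aw_a(\tau),\qquad K=\sum_a\kappa_a,\qquad D(x)=\sum_a\kappa_ah_a(x),\qquad H(\tau)=E_\tau[D].$$

Thus $\kappa_i=d_i$ and $\kappa_j=d_j/(1-q_j(\tau))$. Since $d_a\le(t-1)q_a$ and $d_j\le1-q_j$, we have

$$r_a\le r:=\frac{t-1}{1+\tau(t-1)},\qquad\frac{d\kappa_j}{d\tau}=\kappa_j^2\le\frac{\kappa_j}{1-\tau}.$$

For a fixed function $g$, the derivative of $E_\tau[g]$ is $\mathrm{Cov}_\tau(\sigma,g)$, where

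$$\sigma=\sum_aN_a\,\frac{d}{d\tau}\log w_a(\tau)=\sum_ar_aN_a+\sum_j\kappa_jN_j.$$

Let $a(c)$ be the type on channel $c$. As in (2), equation (14) gives

$$E_\tau\Big[\sum_{c\in x}r_{a(c)}\,g(x-c)\Big]=E_\tau\Big[g\cdot\Big(K-D-\sum_j\kappa_jN_j\Big)\Big].$$

This is a discrete form of the Georgii–Nguyen–Zessin identity. Rearranging,

$$E_\tau[\sigma g]=E_\tau[(K-D)g]+E_\tau\Big[\sum_{c\in x}r_{a(c)}\big(g(x)-g(x-c)\big)\Big].$$

Taking $g=1$ gives $E_\tau[\sigma]=K-H$. Taking $g=D$ and using Lemma 1 then gives

$$\mathrm{Cov}_\tau(\sigma,D)\le-\mathrm{Var}_\tau(D)+rsH\le rsH.$$

Consequently $H'\le\big(rs+\frac1{1-\tau}\big)H$. Grönwall's inequality yields

$$H(\tau)\le\frac{(1+\tau(t-1))^s}{1-\tau}\,H(0)\le\frac{t^s}{1-\tau}\,H(0). \tag{16}$$

**Step 3: Comparing $H$ with the lost load.** Every type satisfies

$$\kappa_a(0)\le tq_a,\qquad\kappa_a(\tau)\ge(1-1/t)\,q_a(\tau).$$

To see this, note that $q_a(\tau)\le tq_a$ and consider three cases.

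- For a class, $\kappa_i=(t-1)q_i$.
- If $tq_j\le1$, then $\kappa_j(\tau)\ge(t-1)q_j$ and $\kappa_j(0)=(t-1)q_j/(1-q_j)\le tq_j$.
- If $tq_j>1$, then $\kappa_j(\tau)=1/(1-\tau)\ge1\ge q_j(\tau)$ and $\kappa_j(0)=1<tq_j$.

By (15), $H(0)\le tL$ and $H(\tau)\ge(1-1/t)L(\tau)$. Substituting into (16) gives

$$L\ge t^{-s-2}\,(t-1)(1-\tau)\,L(\tau). \tag{17}$$

Let $\Delta=\sum_a(q_a+d_a)-m$. By (13), $\Delta\ge2\rho/(s\ell)$. Also $\Delta\le tQ-m<(t-1)Q$. So we can choose $\tau\in(0,1)$ with $(1-\tau)(t-1)Q=\Delta/2$. Because $B\le m$,

$$L(\tau)\ge\Delta-(1-\tau)\sum_ad_a\ge\Delta/2.$$

Now (17) gives

$$\frac LQ\ge\frac{\Delta^2}{4Q^2\,t^{s+2}}\ge\frac{\rho^2\,\ell^{\,s}}{Q^2\,(s+2)^2\,(1+2/s)^s}.$$

The result follows from $(1+2/s)^s\le e^2$. ∎

### B. A rule with reserved channels

*Proof of (b).* Give a private channel to each persistent user with $q_j\ge\ell$. Let $m'$ be the number of remaining channels, and let $Q'$ be the sum of $q_a$ over the remaining types. Equation (13) says that $Q'=\ell m'$. In particular, $m'\ge\rho\ge2s$.

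The remaining users scan $s$ of these $m'$ channels uniformly, and choose uniformly among the idle channels found. The probability of taking a given idle channel then depends only on the number $B'$ of busy shared channels. So the product form of [1], spread uniformly over channel assignments, satisfies detailed balance. Users with private channels are independent birth–death chains and are never blocked. Hence the CTMC is reversible, and (15) gives

$$L\le Q'\,E\Big[\binom{B'}s\Big]\Big/\binom{m'}s.$$

Let $B^\circ$ be the sum of a Poisson($\rho$) variable and independent Bernoulli($q_j$) variables for the remaining persistent users. The distribution of $B'$ is that of $B^\circ$, reweighted by a product of success probabilities that is nonincreasing in the number of busy channels. Thus $B'$ is stochastically smaller than $B^\circ$.

The mean of $\binom{B^\circ}s$ is the coefficient of $z^s$ in $e^{\rho z}\prod_{j:\,q_j<\ell}(1+q_jz)$, which is at most $(Q')^s/s!$. Using $s\le m'/2$, we obtain

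$$L\le Q'\,\ell^{\,s}\prod_{b=0}^{s-1}\Big(1-\frac b{m'}\Big)^{-1}\le Q'\,\ell^{\,s}\,e^{s^2/m'}. \tag{18}$$

The result follows from $Q'\le Q$ and $m'\ge\rho$. ∎

## V. Test cases

### A. Three channels and a sensitive rule

This case shows that reversibility in Theorem 1 and insensitivity in Theorem 2 cannot be dropped. Let $m=3$ and $s=2$, with one non-persistent class having $\lambda_1=\mu_1=1$. Uniform scanning has blocking probability $5/47\approx0.1064$.

Instead, let each user scan channel 1 or channel 2 with equal probability, take it if it is idle, and otherwise try channel 3. Let $X_c$ indicate that channel $c$ is busy. Then $X_1$ and $X_2$ are independent, each with mean $1/3$. The moments $M_0=E[X_3]$, $M_1=E[X_1X_3]$, and $M_2=E[X_1X_2X_3]$ satisfy the balance equations

$$M_0=\tfrac13-M_1,\qquad4M_1=(M_0-M_1)+(\tfrac49-M_1-M_2),\qquad3M_2=(M_1-M_2)+(\tfrac19-M_2).$$

The blocking probability is $M_1=17/162\approx0.1049$, which is smaller. By Theorems 1 and 2, this rule is neither reversible nor insensitive.

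### B. Heavy persistent users

This case shows that reversible individual rules can do much better than uniform scanning. Let $m=1000$, $s=10$, and $\rho=150$, with 400 persistent users of load $w_j=9$. Then $q_j=0.9$, $Q=510$, and $\ell=1/4$.

Under uniform scanning, (6) and (15) give $L\ge150\,((500-L)_+/1000)^{10}$, so $L>0.14$. By Theorem 2, the same bound holds for every insensitive anonymous rule. With reserved channels, (18) gives $L<1.7\times10^{-4}$, which is more than 800 times smaller.

## VI. Conclusion

This paper asked how far uniform scanning can be improved without losing its exact analysis. Among anonymous rules with $s$ scans and no memory, the formulas of [1] hold precisely for the insensitive rules, and none of these benefits any user. Reversible rules that distinguish between non-persistent classes give no gain in load-weighted blocking. Reversible rules that distinguish between persistent users can gain, and under the conditions of Theorem 3, reserving channels attains the best exponential base.

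Some questions remain open. The two bounds in Theorem 3 differ by a factor of order $s^2$ even when $s^2\le\rho$ and $\rho/Q$ is fixed. Theorem 2 needs exact insensitivity, and says nothing about rules that become insensitive only as $m\to\infty$. Its proof also relies on persistent users. We do not know whether the bound for non-persistent traffic follows from the sole assumption that its success probability depends only on $\rho$.
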